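# A Short Convergence Proof for Monotone Multigrid Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained convergence proof for Kornhuber's standard and truncated monotone multigrid methods for piecewise quadratic variational inequalities of the second kind on uniformly refined planar triangulations. Both methods converge globally, and for non-degenerate problems they find the phases in finitely many steps. If, in addition, the bilinear form is local, as for second order differential operators, then on refinement level $j$ the error eventually contracts by the factor $1-c(j+1)^{-2}$ in the energy norm of the reduced linear problem. The original statement has the factor $1-c(j+1)^{-3}$ and uses the norm of the bilinear form alone. In that norm the rate holds on average, but an example shows that the step-by-step bound is false in general. For non-local forms we obtain only $1-c(j+1)^{-4}$.

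**Key words:** monotone multigrid methods, variational inequalities, convergence rates

**AMS (MOS) subject classifications:** 65N55, 65K15, 65N30

## Chapter 1. Introduction

On a bounded polygonal domain $\Omega\subset\mathbb R^2$, take a functional $\ell\in H^{-1}(\Omega)$ and a symmetric bilinear form $a(\cdot,\cdot)$ with

$$\gamma\|v\|_{1,\Omega}^2\le \|v\|^2:=a(v,v)\le\Gamma\|v\|_{1,\Omega}^2,\qquad v\in H_0^1(\Omega),$$

where $\gamma>0$. The norms of $L^2(G)$ and $H^1(G)$ are written $\|\cdot\|_{0,G}$ and $\|\cdot\|_{1,G}$. From a triangulation $\mathcal T_0$ we obtain $\mathcal T_1,\dots,\mathcal T_j$ by repeatedly cutting each triangle into four congruent ones. Let $\mathcal N_k$ be the set of interior nodes of $\mathcal T_k$, and let $\mathcal S_k\subset H_0^1(\Omega)$ be the space of linear finite elements with nodal basis $\lambda_p^{(k)}$, $p\in\mathcal N_k$. We seek the unique minimizer $u_j\in\mathcal S_j$ of

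$$\mathcal E(v)=\tfrac12a(v,v)-\ell(v)+\sum_{p\in\mathcal N_j}\Phi(v(p))\,|p|,\qquad |p|=\int_\Omega\lambda_p^{(j)}\,dx. \tag{1.1}$$

Here

$$\Phi(z)=\begin{cases}\tfrac12a_1(z-\theta_0)^2+s_1|z-\theta_0|,& z\le\theta_0,\\[2pt] \tfrac12a_2(z-\theta_0)^2+s_2|z-\theta_0|,& z\ge\theta_0,\end{cases}$$

with $\theta_0\in\mathbb R$ and $a_1,a_2,s_1,s_2\ge0$. The *phases* of $v\in\mathcal S_j$ are the sets $\mathcal N_j^-(v)$, $\mathcal N_j^\bullet(v)$, $\mathcal N_j^+(v)$ of nodes where $v<\theta_0$, $v=\theta_0$, $v>\theta_0$. The nodes in $\mathcal N_j^\bullet(v)$ are called *critical*.

The main results of Kornhuber [8, Theorems 3.1 and 3.2] concern the standard and the truncated monotone multigrid method for (1.1). They assert that the iterates $u_j^\nu$ converge globally. For non-degenerate problems, they also assert that the phases converge and that

$$\|u_j-u_j^{\nu+1}\|\le\bigl(1-c(j+1)^{-3}\bigr)\|u_j-u_j^\nu\|,\qquad \nu\ge\nu_0, \tag{1.2}$$

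with $c>0$ determined by the ellipticity of $a(\cdot,\cdot)$ and by $\mathcal T_0$. We give one short proof for both methods and obtain the exponent 2 in place of 3. Our version of (1.2) differs from the printed one in two further respects.

First, the norm has to be corrected. The contraction takes place in the norm $\|\cdot\|_*$ induced by the form of the reduced linear problem,

$$a_*(v,w)=a(v,w)+\sum_{p\in\mathcal N_j}\beta_p\,v(p)w(p), \tag{1.3}$$

where $\beta_p=a_1|p|,\ 0,\ a_2|p|$ on $\mathcal N_j^-(u_j)$, $\mathcal N_j^\bullet(u_j)$, $\mathcal N_j^+(u_j)$, respectively. This form is called $a_{u_j}$ in [8]. The two norms agree if $a_1=a_2=0$. Otherwise (1.2) can fail, as we show in Chapter 4.

Second, for the rate we assume that $a(\cdot,\cdot)$ is *local*, meaning that

$$|a(v,w)|\le\Gamma\,\|v\|_{1,\Omega}\,\|w\|_{1,\operatorname{supp}v},\qquad v,w\in\mathcal S_j. \tag{1.4}$$

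With suitable $\Gamma$, this holds for every second order operator in divergence form with bounded coefficients. Locality is not stated in [8], but the linear theory [9] quoted there is also a theory of second order problems. For non-local forms we prove the exponent 4 and do not recover the printed exponent 3.

The original argument is spread over [7, 8, 9]. It treats the coarse grid steps as underrelaxations by means of approximate subdifferentials, extends the non-degeneracy condition to coarse directions, and reduces the iteration to a linear one. The rate then comes from a stable multilevel splitting and the theory of subspace corrections. Later work on obstacle problems is surveyed by Gräser and Kornhuber [5]. Badea [2] obtained global rates for the standard method with two obstacles. Recently, Park [11] extended the identity of Xu and Zikatanov [13] to non-smooth energies and derived sharp mesh-dependent bounds, including bounds for monotone multigrid applied to obstacle problems.

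Our proof of the rate rests on a single construction. We move the error to zero along the multilevel nodal basis in such a way that its modulus never exceeds its initial value at any node. This one inequality keeps the construction away from the critical set, whatever its shape, and controls the weights $\beta_p$, whatever their size. A summation by parts then gives the rate. We need no strengthened Cauchy–Schwarz inequality, no projections and no abstract convergence theory. Of the truncated functions, only the supports enter the estimate.

The ingredients have known origins. Interpolation by local minima is due to Tai [12] and was developed for functions of both signs by Badea [1, 2]. The summation by parts is the elementary half of the Xu–Zikatanov identity [13]. Lemma 3.1 is the classical discrete Sobolev inequality (cf. Yserentant [14]). Theorem 2.1 uses the usual compactness argument for relaxation methods (cf. Glowinski [4], Gräser and Sander [6]). Our contribution is their combination. All of them are proved below, and the only result we quote is a textbook potential estimate.

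Chapter 2 treats global convergence and the phases. Chapter 3 defines the two multigrid methods and proves the main theorem. Chapter 4, which is not needed for that proof, deals with the norm and with non-local forms.

## Chapter 2. Constrained Relaxation Methods

List the nodal basis functions of all levels as $\lambda_l=\lambda_{p_l}^{(k_l)}$, $l=1,\dots,m$, from level $j$ down to level $0$, in any order within a level. The first $n=\#\mathcal N_j$ of them belong to the fine grid.

Given $u_j^\nu$, put $w_0^\nu=u_j^\nu$ and compute $w_l^\nu=w_{l-1}^\nu+v_l^\nu$ for $l=1,\dots,m$ from

$$v_l^\nu\in\mathcal D_l^\nu:\qquad \mathcal E(w_{l-1}^\nu+v_l^\nu)\le\mathcal E(w_{l-1}^\nu+v),\quad v\in\mathcal D_l^\nu. \tag{2.1}$$

Then set $u_j^{\nu+1}=w_m^\nu$. We call this a *constrained relaxation* if the sets $\mathcal D_l^\nu\subset\mathcal S_j$ are closed and convex, contain $0$, and satisfy

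$$\begin{aligned}&\mathcal D_l^\nu=\operatorname{span}\{\lambda_l\}, && l\le n,\\ &v=0\ \text{ on }\mathcal N_j^\bullet(w_n^\nu)\ \text{ for all }v\in\mathcal D_l^\nu, && l>n.\end{aligned} \tag{2.2}$$

We omit the index $\nu$ when it is fixed.

With the scaled residuals $r_p(w)=\bigl(\ell(\lambda_p^{(j)})-a(w,\lambda_p^{(j)})\bigr)/|p|$, we have

$$\mathcal E(w+v)-\mathcal E(w)=\tfrac12\|v\|^2+\sum_{p\in\mathcal N_j}\Bigl(\Phi(w(p)+v(p))-\Phi(w(p))-r_p(w)v(p)\Bigr)|p|. \tag{2.3}$$

Hence $w$ minimizes $\mathcal E$ in the direction $\lambda_p^{(j)}$ if and only if

$$r_p(w)\in\partial\Phi(w(p)), \tag{2.4}$$

and $w=u_j$ if and only if (2.4) holds at all nodes.

**Theorem 2.1** *For every constrained relaxation and every initial iterate, $v_l^\nu\to0$ and $w_l^\nu\to u_j$ as $\nu\to\infty$, for all $l$.*

**Proof.** The functional $\mathcal E-\frac12\|\cdot\|^2$ is convex, and $w_l$ minimizes $\mathcal E$ on the segment from $w_{l-1}$ to $w_l$. Therefore

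$$\tfrac12\|v_l\|^2\le\mathcal E(w_{l-1})-\mathcal E(w_l).$$

As $\mathcal E$ is coercive and bounded below, the iterates are bounded and $v_l^\nu\to0$.

Suppose that a subsequence of $(u_j^\nu)$ tends to $w$. Along it, every $w_l^\nu$ tends to $w$. We pass to the limit in $\mathcal E(w_l^\nu)\le\mathcal E(w_l^\nu+z\lambda_l)$, where $z\in\mathbb R$ and $l\le n$, and find that $w$ satisfies (2.4) at all nodes. So $u_j$ is the only accumulation point. ∎

As in [8, (2.18)], the problem (1.1) is *non-degenerate* if

$$-s_1<r_p(u_j)<s_2,\qquad p\in\mathcal N_j^\bullet(u_j). \tag{2.5}$$

**Theorem 2.2** *If (1.1) is non-degenerate, then for large $\nu$ all intermediate iterates $w_l^\nu$ of a constrained relaxation have the same phases as $u_j$.*

**Proof.** At nodes with $u_j(p)\ne\theta_0$, this follows from Theorem 2.1. Let $p=p_l$, $l\le n$, be a critical node of $u_j$. The number $r_p(w_l^\nu)$ lies in $\partial\Phi(w_l^\nu(p))$ by (2.4). For large $\nu$ it also lies in $(-s_1,s_2)$, by (2.5) and Theorem 2.1. Since $\partial\Phi(z)$ misses this interval for $z\ne\theta_0$, we get $w_l^\nu(p)=\theta_0$ for all large $\nu$. By (2.2), none of the other corrections changes this value. ∎

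If $w$ has the same phases as $u_j$, then by (2.4) the term belonging to $p$ in the expansion (2.3) at $u_j$ equals $\frac12\beta_p(w(p)-u_j(p))^2$. For such $w$ we therefore have

$$\mathcal E(w)=\mathcal E(u_j)+\tfrac12\|w-u_j\|_*^2. \tag{2.6}$$

## Chapter 3. Monotone Multigrid Methods

The two methods of [8] have the form (2.1), with $\mathcal D_l=\operatorname{span}\{\lambda_l\}$ for $l\le n$ and

$$\mathcal D_l=\{z\mu_l\mid z\in I_l\},\qquad l>n,$$

where $I_l$ is a closed interval containing $0$. The *standard method* uses $\mu_l=\lambda_l$. The *truncated method* starts from $\lambda_l$ and, for $i=k_l,\dots,j$ in turn, regards the current function as an element of $\mathcal S_i$ and sets its nodal values on $\mathcal N_i\cap\mathcal N_j^\bullet(w_n)$ to zero. The result is $\mu_l$. If $p_l$ is critical, then $\mu_l=0$ and the step is void. In both methods $0\le\mu_l\le\lambda_l$, so that

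$$\operatorname{supp}v_l\subset\omega_l:=\operatorname{supp}\lambda_l. \tag{3.1}$$

Moreover, $\mu_l=\lambda_l$ whenever $\lambda_l$ vanishes on $\mathcal N_j^\bullet(w_n)$.

Let $\Lambda^\circ$ be the set of those $\lambda_l$ which vanish on $\mathcal N_j^\bullet(u_j)$. The end points of $I_l$ are the local obstacles of [8]. We admit any choice with the two properties required there [8, (3.8) and (3.10)].

* *Monotonicity.* Every $w\in w_{l-1}+\mathcal D_l$ satisfies $w(p)\le\theta_0$ at the nodes where $w_n(p)\le\theta_0$, and $w(p)\ge\theta_0$ at those where $w_n(p)\ge\theta_0$.
* *Quasioptimality.* If the $w_l^\nu$ and their critical sets converge to $u_j$ and $\mathcal N_j^\bullet(u_j)$, then there is a $\psi^*>0$ such that $[-\psi^*,\psi^*]\subset I_l^\nu$ for large $\nu$ and all $l>n$ with $\lambda_l\in\Lambda^\circ$.

By monotonicity, $\mathcal E$ is quadratic on $w_{l-1}+\mathcal D_l$, and (2.1) is the local obstacle problem (3.5) or (3.16) of [8]. Monotonicity also implies (2.2), so both methods are constrained relaxations.

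Quasioptimality is part of the definition of the methods, and it is easy to check for recursive restrictions such as Mandel's [10]. There, the room allowed for $\lambda_p^{(k)}$ is at least the smallest room left on level $k+1$ at the nodes where $\lambda_p^{(k)}>0$. By induction over the levels, $I_l$ then contains all $z$ with

$$|z|\le\min\{|w_n(x)-\theta_0|\mid x\in\mathcal N_j,\ \lambda_l(x)>0\}-\sum_{n<i<l}|v_i(p_i)|.$$

For $\lambda_l\in\Lambda^\circ$, this bound has a positive limit by Theorem 2.1.

We turn to the rate. From now on, $C\ge1$ denotes constants depending only on $\gamma$, $\Gamma$ and $\mathcal T_0$. Functions are extended by zero outside $\Omega$, and $B(p,r)$ is the closed disc with center $p$ and radius $r$. Put

$$h_k=2^{-k}\operatorname{diam}\Omega,\qquad B_l=B(p_l,5h_{k_l}).$$

The triangles of $\mathcal T_k$ have diameter at most $h_k$ and area at least $h_k^2/C$. Comparing areas, we see that any point lies in at most $C$ of the discs $B_l$ of each level.

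**Lemma 3.1** *For $e\in\mathcal S_j$ and $B=B(p_l,4h_{k_l})$,*

$$\max_B e-\min_B e\le C(j+1)^{1/2}\|\nabla e\|_{0,B_l}.$$

**Proof.** A Lipschitz function $e$ on a disc $B$, with mean value $\bar e$, satisfies

$$|e(x)-\bar e|\le\frac2\pi\int_B\frac{|\nabla e(\xi)|}{|x-\xi|}\,d\xi,\qquad x\in B,$$

see [3, Lemma 7.16]. By the Cauchy–Schwarz inequality, the part of the integral with $|x-\xi|\ge h_j$ is at most $(2\pi\log(8h_{k_l}/h_j))^{1/2}\|\nabla e\|_{0,B}$. The rest is at most $2\pi h_j\sup_B|\nabla e|$. This is bounded by $C\|\nabla e\|_{0,B_l}$, because $\nabla e$ is constant on each triangle of $\mathcal T_j$, and those meeting $B$ lie in $B_l$. ∎

The next lemma contains the construction announced in the introduction.

**Lemma 3.2** *For every $e\in\mathcal S_j$ there are $y_1,\dots,y_{m+1}\in\mathcal S_j$ with $y_1=e$ and $y_{m+1}=0$ such that, for $l=1,\dots,m$,*

$$y_l-y_{l+1}\in\operatorname{span}\{\lambda_l\}, \tag{3.2}$$

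$$|y_l(x)|\le|e(x)|,\qquad x\in\mathcal N_j, \tag{3.3}$$

$$\|y_l\|_{1,\omega_l}^2\le C(j+1)\|e\|_{1,B_l}^2. \tag{3.4}$$

**Proof.** Define $g_k\in\mathcal S_k$ by letting $g_k(p)$, $p\in\mathcal N_k$, be a value of least modulus taken by $e$ on

$$X_p^{(k)}=\{x\in\mathcal N_j\mid\lambda_p^{(k)}(x)>0\}.$$

Then $g_j=e$. Put $g_{-1}=0$. We pass from $g_k$ to $g_{k-1}$ by changing one nodal value of level $k$ at a time:

$$y_1=e,\qquad y_{l+1}=y_l+\bigl(g_{k_l-1}(p_l)-g_{k_l}(p_l)\bigr)\lambda_l.$$

This gives (3.2) and $y_{m+1}=0$. Now fix $l$ and write $k=k_l$. In the rest of the proof we use only that

$$y_l\in\mathcal S_k,\qquad y_l(q)\in\{g_k(q),\,g_{k-1}(q)\},\quad q\in\mathcal N_k. \tag{3.5}$$

Let $q\in\mathcal N_k$ and $p\in\mathcal N_{k-1}$ with $\lambda_p^{(k-1)}(q)>0$. From $\lambda_p^{(k-1)}\ge\lambda_p^{(k-1)}(q)\lambda_q^{(k)}$ we get $X_q^{(k)}\subset X_p^{(k-1)}$, and hence $|g_{k-1}(p)|\le|g_k(q)|$. The basis functions of one level are non-negative with sum at most $1$. It follows that $|g_{k-1}(q)|\le|g_k(q)|$, which is trivially true for $k=0$ as well. Consequently,

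$$|y_l(x)|\le\sum_{q\in\mathcal N_k}|g_k(q)|\,\lambda_q^{(k)}(x)\le|e(x)|,\qquad x\in\mathcal N_j.$$

This is (3.3). Comparing vertex values on each triangle of $\mathcal T_j$, we also obtain $\|y_l\|_{0,\omega_l}\le C\|e\|_{0,\omega_l}$.

At every vertex $q$ of $\mathcal T_k$, the number $g_k(q)$ is a value of $e$ in $B(q,h_k)$. On the boundary it is $e(q)=0$. Likewise, $g_{k-1}(q)$ is a convex combination of values of $e$ in $B(q,3h_k)$. This includes $k=0$, when the disc contains $\partial\Omega$. On $\omega_l$, therefore, $y_l$ lies between the minimum and the maximum of $e$ on $B=B(p_l,4h_k)$. As $y_l\in\mathcal S_k$, we get

$$|\nabla y_l|\le Ch_k^{-1}\bigl(\max_Be-\min_Be\bigr)\quad\text{on }\omega_l.$$

The area of $\omega_l$ is at most $\pi h_k^2$, so Lemma 3.1 yields (3.4). ∎

We can now prove the main theorem.

**Theorem 3.1** *The standard and the truncated monotone multigrid method converge to $u_j$ for every initial iterate. If (1.1) is non-degenerate, then the iterates have the phases of $u_j$ after finitely many steps. If, moreover, $a(\cdot,\cdot)$ is local, then there is a $\nu_0\ge0$ such that*

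$$\|u_j-u_j^{\nu+1}\|_*\le\bigl(1-c(j+1)^{-2}\bigr)\|u_j-u_j^\nu\|_*,\qquad\nu\ge\nu_0. \tag{3.6}$$

*The constant $c\in(0,1)$ depends only on $\gamma$, $\Gamma$ and $\mathcal T_0$. In particular, it is independent of $\Phi$ and of the critical set.*

**Proof.** The first two assertions are Theorems 2.1 and 2.2. By these theorems and quasioptimality, the following holds for all large $\nu$. The functions $w_0,\dots,w_m$ have the phases of $u_j$, and for $\lambda_l\in\Lambda^\circ$ we have $v_l+t\lambda_l\in\mathcal D_l$ whenever $|t|$ is small. Fix such a $\nu$ and put $e_l=w_l-u_j$ and $e=e_0$.

In (2.1) we compare $w_l$ with $w_l-tv_l$, $0\le t\le1$. For $\lambda_l\in\Lambda^\circ$ we also compare it with $w_l+t\lambda_l$, where $|t|$ is small. All these functions have the phases of $u_j$, so (2.6) gives

$$a_*(e_l,v_l)\le0\quad\text{for all }l,\qquad\quad a_*(e_l,\lambda_l)=0\quad\text{for }\lambda_l\in\Lambda^\circ. \tag{3.7}$$

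The first relation implies $\|e_{l-1}\|_*^2\ge\|e_l\|_*^2+\|v_l\|_*^2$, and thus

$$\sum_{l=1}^m\|v_l\|_*^2\le\|e\|_*^2-\|e_m\|_*^2. \tag{3.8}$$

Apply Lemma 3.2 to $e$. Since $e$ vanishes on $\mathcal N_j^\bullet(u_j)$, so do all $y_l$, by (3.3). Hence (3.2) forces $y_l=y_{l+1}$ whenever $\lambda_l\notin\Lambda^\circ$. Together with (3.7), this shows that $a_*(e_l,y_l-y_{l+1})=0$ for every $l$. Summation by parts gives

$$0=\sum_{l=1}^ma_*(e_l,y_l-y_{l+1})=\|e\|_*^2+\sum_{l=1}^ma_*(v_l,y_l). \tag{3.9}$$

By (1.4), (3.1), (3.3) and (3.4),

$$|a_*(v_l,y_l)|\le C\|v_l\|_*\,\eta_l,\qquad\eta_l^2=(j+1)\|e\|_{1,B_l}^2+\sum_{x\in\mathcal N_j\cap B_l}\beta_x\,e(x)^2.$$

No point lies in more than $C(j+1)$ of the discs $B_l$, so $\sum_l\eta_l^2\le C(j+1)^2\|e\|_*^2$. Using the Cauchy–Schwarz inequality in (3.9), and then (3.8), we arrive at

$$\|e\|_*^2\le C(j+1)^2\sum_{l=1}^m\|v_l\|_*^2\le C(j+1)^2\bigl(\|e\|_*^2-\|e_m\|_*^2\bigr).$$

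This implies (3.6) with $c=1/(2C)$. ∎

For $a_1=a_2=0$, the estimate (3.6) contains (1.2) literally. For arbitrary $a_1,a_2\ge0$, it combines with $\|\cdot\|\le\|\cdot\|_*$ to give

$$\|u_j-u_j^\nu\|\le\bigl(1-\tfrac c2(j+1)^{-2}\bigr)^\nu\,\|u_j-u_j^0\|\qquad\text{for all large }\nu.$$

So the rate holds on average in the original norm as well.

## Chapter 4. The Norm and the Bilinear Form

We first show that the change of norm cannot be avoided.

**Proposition 4.1** *For every $j\ge1$ there are a non-degenerate problem (1.1) with a local form and an initial iterate such that both methods satisfy $\|u_j-u_j^{\nu+1}\|>\|u_j-u_j^\nu\|$ for infinitely many $\nu$.*

**Proof.** Let $\mathcal T_0$ consist of equilateral triangles, one of which does not touch $\partial\Omega$. Let $t\in\mathcal T_j$ be the middle subtriangle of an interior triangle of $\mathcal T_{j-1}$. Its vertices $q_1,q_2,q_3$, numbered in the order of the sweep, are not coarse grid nodes. Shrink $t$ about its center to a triangle $t'$ and put

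$$a(v,w)=\delta\int_\Omega\nabla v\cdot\nabla w\,dx+\frac9{|t'|}\int_{t'}vw\,dx,\qquad\delta>0.$$

By symmetry, the matrix of this form on the three functions $\lambda_{q_i}^{(j)}$ is a linear combination of the identity $I$ and the matrix $J$ with all entries $1$. It tends to $J$ as $\delta$ and $|t'|$ tend to zero. After scaling $a(\cdot,\cdot)$, we may assume that it equals $J+\varepsilon I$ with $0<\varepsilon<1/128$.

Take $\theta_0=0$, $s_1=s_2=1$ and $a_1=a_2=(1-\varepsilon)/|q_1|$. Choose $\ell$ so that the residuals $r_p$ of $\sum_i\lambda_{q_i}^{(j)}$ equal $a_2+1$ at the $q_i$ and $0$ elsewhere. By (2.4) and (2.5), this function is $u_j$ and the problem is non-degenerate. The corresponding matrix of $a_*(\cdot,\cdot)$ is $J+I$.

Let the initial error be a small non-zero multiple of $x=(1,-1,0)^T$ at the $q_i$, and zero elsewhere. Since the energy does not increase, all iterates stay close to $u_j$, and the proof of Theorem 2.2 applies from the start. All coarse grid nodes are critical, so all coarse grid corrections vanish. The error is therefore propagated by the Gauss–Seidel matrix of $J+I$,

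$$G=\frac18\begin{pmatrix}0&-4&-4\\0&2&-2\\0&1&3\end{pmatrix}.$$

We have $Gx=\frac18(4,-2,-1)^T$, and hence $\|Gx\|^2\ge\frac1{64}>2\varepsilon=\|x\|^2$.

The range of $G$ is the plane $x_1+x_2+2x_3=0$, which contains $x$. On this plane $G$ has the eigenvalues $(5\pm i\sqrt7)/16$, so $\sqrt8\,G$ is similar to a rotation. Thus a subsequence of $(\sqrt8\,G)^\nu x$ tends to $x$. Along it, $\|G^{\nu+1}x\|>\|G^\nu x\|$ eventually holds. ∎

Finally, we record what the proof gives without locality.

**Proposition 4.2** *If (1.1) is non-degenerate but (1.4) is not assumed, then (3.6) holds with $(j+1)^{-4}$ in place of $(j+1)^{-2}$.*

**Proof.** Only the part $\sum_la(v_l,y_l)$ of (3.9) needs a new bound. Fix a level $k$ and let $l,i$ run over its indices. Put $d_i=y_i-y_{i+1}$ and $\sigma_k^2=\sum_l\|v_l\|^2$. Then

$$\sum_la(v_l,y_l)=a\Bigl(\sum_lv_l,\,g_{k-1}\Bigr)+\sum_{l\le i}a(v_l,d_i). \tag{4.1}$$

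The functions $y_{l+1}$ and $g_{k-1}$ share the property (3.5) with $y_l$, so they obey the same bound (3.4) on $\omega_l$. Hence

$$\|g_{k-1}\|^2+\sum_i\|d_i\|^2\le C(j+1)\|e\|^2.$$

The supports on one level have bounded overlap. Therefore $\|\sum_{l\in L}v_l\|^2\le C\sum_{l\in L}\|v_l\|^2$ for every set $L$ of these indices, and likewise for the $d_i$.

Repeated bisection of the index range splits the pairs $l\le i$ into the diagonal and at most $C(j+1)$ families of rectangles $L\times L'$. Within a family, the sets $L$ are disjoint, and so are the sets $L'$. By the Cauchy–Schwarz inequality, the diagonal, each family and the first term on the right of (4.1) contribute at most $C(j+1)^{1/2}\sigma_k\|e\|$ each. So (4.1) has modulus at most $C(j+1)^{3/2}\sigma_k\|e\|$.

Summation over the levels gives the bound $C(j+1)^2(\sum_k\sigma_k^2)^{1/2}\|e\|$, and we conclude as in Theorem 3.1. ∎
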